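# Softmax is as smooth as the sigmoid: Tight bounds for every derivative across all $\ell_p$ norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Nair (2025) proved that softmax is $1/2$-Lipschitz in every $\ell_p$ norm. We show that this is the first case of a tight bound valid for derivatives of all orders. For every $k\ge1$, every dimension $n\ge2$ and all $1\le p,q\le\infty$, the supremum of the $\ell_q$ norm of the $k$-th derivative of softmax along an $\ell_p$ unit vector is exactly
$$2^{1/q-1-k/p}\,\max_{u\in\mathbb R}|\tanh^{(k)}(u)|.$$
Thus two classes are the worst case at every order. We deduce optimal Taylor remainder bounds, the exact Euclidean Lipschitz constant of every derivative of softmax, and the exact Lipschitz constant of its Jacobian in every $\ell_q$ operator norm. We also obtain tight smoothness bounds for scalar and matrix log-sum-exp, and tight bounds for all cumulants of a bounded random variable.

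## 1 Introduction

Softmax turns scores into probabilities in classifiers, attention layers and stochastic policies. It is also the gradient of log-sum-exp, the standard smoothing of the maximum. For $n\ge 2$ and an inverse temperature $\lambda>0$, it is the map
$$\sigma_\lambda(x)_i=\frac{e^{\lambda x_i}}{\sum_{j=1}^n e^{\lambda x_j}},\qquad x\in\mathbb R^n .$$
Robustness and first-order convergence guarantees use a bound on its first derivative. Newton and tensor methods, and arguments based on Taylor expansion, need bounds on its higher derivatives.

The first derivative is well understood. Nair (2025) replaced the Euclidean constant $\lambda$ of Gao and Pavel (2017) by the tight constant $\lambda/2$, for every $\ell_p$ norm. Emadi (2026) computed the $\ell_\infty\to\ell_1$ norm of the Jacobian at each point. Cohen and Fausti (2023) gave the sharp comparison between total variation and the Hilbert projective metric, which controls finite increments of softmax.

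Less is known at higher orders. Ruiz Luyten and van der Schaar (2026, Appendix B) found the optimal Lipschitz constant $1/(3\sqrt3)$ of the Jacobian in spectral norm, with logits measured in $\ell_1$. Bullins and Peng (2019) bounded the fourth derivative of log-sum-exp by $15\lambda^3$ in the Euclidean norm. For general $k$, work on high-order optimization uses the Lipschitz constant $\big(\frac{k+1}{\ln(k+2)}\big)^{k+1}k!\,\lambda^k$ for the $k$-th derivative of log-sum-exp (Contreras et al., 2024, Lemma 18; see also Bullins, 2020). We know of no earlier determination of the optimal constants at all orders. We prove the following.

- At every order, the directional derivatives of softmax obey the same bound as in the two-class case, for any $\ell_p$ input norm and $\ell_q$ output norm (Theorem 1). Nair's theorem is the case $k=1$, $p=q$.
- This bound is tight for every $k$, $p$, $q$ and $n$ (Proposition 1). We also find exact Lipschitz constants for the derivatives of softmax (Theorem 2).
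- These results give optimal constants for log-sum-exp smoothing, for cumulants and for matrix log-sum-exp (Section 4).

## 2 Preliminaries

Throughout, $1/\infty=0$, and $\|\cdot\|_{q\to q}$ is the matrix norm induced by $\ell_q$. The Jacobian of softmax is $J_\lambda(x)=\lambda(\operatorname{Diag}(s)-ss^\top)$, where $s=\sigma_\lambda(x)$.

**Definition 2.1 (Directional derivatives).** For a smooth map $f$, we write $D^kf(x)$ for its $k$-th derivative, a symmetric $k$-linear map, and
$$D^kf(x)[h]^k=D^kf(x)[h,\dots,h]=\frac{d^k}{dt^k}f(x+th)\Big|_{t=0}.$$
For a $k$-linear map $L$, let $\|L\|_{2\to q}$ be the supremum of $\|L[h_1,\dots,h_k]\|_q$ over Euclidean unit vectors $h_1,\dots,h_k$.

**Definition 2.2 (Half-range).** For $h\in\mathbb R^n$, let
$$\omega(h)=\tfrac12\big(\max_i h_i-\min_i h_i\big)=\min_{c\in\mathbb R}\|h-c\mathbf 1\|_\infty .$$

We use two elementary inequalities:
$$\omega(h)\le 2^{-1/p}\|h\|_p,\qquad\qquad \|d\|_q\le 2^{1/q-1}\|d\|_1\quad\text{if }\textstyle\sum_i d_i=0. \tag{1}$$
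The first is Hölder's inequality on two coordinates. The second follows from $\|d\|_\infty\le\|d\|_1/2$ and $\|d\|_q\le\|d\|_1^{1/q}\|d\|_\infty^{1-1/q}$.

**Definition 2.3 (Two-class constants).** For $k\ge1$, let
$$M_k=\max_{u\in\mathbb R}|\tanh^{(k)}(u)|,\qquad C_k(p,q)=2^{1/q-1-k/p}M_k .$$

These constants are maxima of explicit polynomials on $[-1,1]$ (see Hoffman, 1995). With $t=\tanh u$,
$$\tanh^{(k)}(u)=(1-t^2)P_k(t),\qquad P_1=1,\qquad P_{k+1}=\big((1-t^2)P_k\big)'. \tag{2}$$

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $M_k$ | $1$ | $4/(3\sqrt3)$ | $2$ | $\approx4.086$ | $16$ | $\approx52.27$ | $272$ |
| $C_k(2,2)$ | $1/2$ | $\approx0.272$ | $1/2$ | $\approx0.722$ | $2$ | $\approx4.62$ | $17$ |

For odd $k$, Lemma 4 below shows that $M_k$ is the tangent number $|\tanh^{(k)}(0)|$. For all $k$, the partial fraction expansion of $\tanh$ gives
$$M_k\le 2\,k!\,(2/\pi)^{k+1}\sum_{j\ge0}(2j+1)^{-k-1}\le(2/\pi)^{k-1}k!.$$

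We also need a classical fact about multilinear forms.

**Lemma 1 (Banach, 1938).** If $L$ is a real symmetric $k$-linear form on a Euclidean space, then the supremum of $|L[h_1,\dots,h_k]|$ over unit vectors equals the supremum of $|L[h]^k|$ over unit vectors.

## 3 Main Results

**Theorem 1 (Derivatives of softmax).** Let $k\ge1$, $\lambda>0$ and $1\le p,q\le\infty$. For all $x,y,h\in\mathbb R^n$:

(a) $\ \|D^k\sigma_\lambda(x)[h]^k\|_1\le M_k\,\lambda^k\,\omega(h)^k$;

(b) $\ \|D^k\sigma_\lambda(x)[h]^k\|_q\le C_k(p,q)\,\lambda^k\,\|h\|_p^k$;

(c) $\ \displaystyle\Big\|\sigma_\lambda(y)-\sum_{j=0}^{k-1}\frac1{j!}D^j\sigma_\lambda(x)[y-x]^j\Big\|_q\le\frac{C_k(p,q)\,\lambda^k}{k!}\,\|y-x\|_p^k$.

The proof occupies Appendices A.1–A.4. We write the $\ell_1$ norm in (a) as the $k$-th derivative of a scalar function and continue that function to a complex strip. Cauchy's formula then expresses the derivative as $\int\tanh^{(k)}(u)\,v(u)\,du$ for a signed density $v$.

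For odd $k$, a weighted bound on $|v|$ finishes the proof. For even $k$, the kernel has two peaks of opposite sign, and the negative part of $v$ can use the second peak. We show that whatever it gains there is offset by a loss in the weighted bound.

**Proposition 1 (Tightness).** For every $n\ge2$ and every $k,\lambda,p,q$, none of the constants in Theorem 1 can be decreased.

The next result gives Lipschitz constants in operator norms, where the directions of differentiation may differ from one another.

**Theorem 2 (Lipschitz constants of the derivatives).** Let $k\ge1$ and $1\le p,q\le\infty$. For all $x,y\in\mathbb R^n$:

(a) $\ \|D^{k-1}\sigma_\lambda(x)-D^{k-1}\sigma_\lambda(y)\|_{2\to q}\le C_k(2,q)\,\lambda^k\,\|x-y\|_2$;

(b) $\ \displaystyle\|J_\lambda(x)-J_\lambda(y)\|_{q\to q}\le\frac{2^{1-1/p}}{3\sqrt3}\,\lambda^2\,\|x-y\|_p$.

Both constants are optimal for every $n\ge2$.

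Proposition 1 and Theorem 2 are proved in Appendices A.5 and A.6.

*Remark (Known cases).* Since $C_1(p,p)=1/2$, Theorem 1 contains the main theorem of Nair (2025). We claim no novelty for $k=1$, even when $p\ne q$: that case follows from (1) and either Cohen and Fausti (2023, Theorem 5.1) or Emadi (2026, Theorem 3.2). Our contribution is the range $k\ge2$. The case $(p,q)=(1,2)$ of Theorem 2(b) is due to Ruiz Luyten and van der Schaar (2026).

*Remark (Mixed directions).* Theorem 1(b) does not extend to distinct directions for all $p$ and $q$. For $h=(1,1,-1,-1)$ and $h'=(1,-1,1,-1)$, we have $D^2\sigma_1(0)[h,h']=\frac14(1,-1,-1,1)$. Its $\ell_1$ norm is $1>C_2(\infty,1)$.

**Example (Near equality at third order).** Take $x=(0,0,-K,\dots,-K)$ and $h=e_1-e_2$, and put $\varepsilon=(n-2)e^{-K}/2$. The odd part of $t\mapsto\sigma_1(x+th)$ is $\frac{\sinh t}{2(\cosh t+\varepsilon)}\,h$. Differentiating three times gives
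$$\frac{\|D^3\sigma_1(x)[h]^3\|_q}{\|h\|_p^3}=C_3(p,q)\,\frac{|1-\varepsilon/2|}{(1+\varepsilon)^2}.$$
For $n=10$ and $K=20$, the last factor exceeds $1-3\cdot10^{-8}$.

## 4 Implications of the Tight Derivative Bounds

### 4.1 High-order smoothness of log-sum-exp

Let $\operatorname{lse}_\lambda(x)=\lambda^{-1}\log\sum_ie^{\lambda x_i}$, so that $\nabla\operatorname{lse}_\lambda=\sigma_\lambda$.

**Corollary 1.** For every $k\ge1$,
$$|D^{k+1}\operatorname{lse}_\lambda(x)[h]^{k+1}|\le M_k\lambda^k\omega(h)^{k+1}.$$
The Euclidean Lipschitz constant of $D^k\operatorname{lse}_\lambda$ is exactly $2^{-(k+1)/2}M_k\lambda^k$. If the rows of a matrix $W$ have Euclidean norm at most $1$, then the $k$-th derivative of $x\mapsto\operatorname{lse}_\lambda(Wx)$ is $M_k\lambda^k$-Lipschitz in the Euclidean norm.

*Proof.* The vector $d=D^k\sigma_\lambda(x)[h]^k$ has zero sum. The left side therefore equals $|\langle h-c\mathbf 1,d\rangle|$ for every $c$, and so is at most $\omega(h)\|d\|_1$. Now apply Theorem 1(a). The second claim is Theorem 2(a) with $q=2$. The third follows from the first, from $\omega(Wh)\le\|h\|_2$ and from Lemma 1. ∎

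This improves three constants in the literature.

- The constant $15\lambda^3$ of Bullins and Peng (2019, Lemma 3.2) becomes $\lambda^3/2$.
- The Hessian Lipschitz constant $3n^{3/2}\lambda^2$ of Luong et al. (2026, Lemma 4.3) becomes $\sqrt{2/27}\,\lambda^2$.
- In the Euclidean case, the factor $\big(\frac{k+1}{\ln(k+2)}\big)^{k+1}$ quoted in Section 1 can be replaced by $(2/\pi)^{k-1}$.

### 4.2 Cumulants of bounded random variables

**Corollary 2.** If $X$ takes values in $[\alpha,\beta]$, then its cumulants satisfy
$$|\kappa_{k+1}(X)|\le M_k\Big(\frac{\beta-\alpha}2\Big)^{k+1},\qquad k\ge1.$$
For each $k$, equality holds for some law on $\{\alpha,\beta\}$.

*Proof.* If $X=h_i$ with probability $\sigma_1(x)_i$, then $\kappa_{k+1}(X)=D^{k+1}\operatorname{lse}_1(x)[h]^{k+1}$, and Corollary 1 applies. Cumulants are polynomials in moments, so general laws follow by approximation. For equality, rescale to $[-1,1]$. The law on $\{\pm1\}$ with mean $\tanh u$ has $\kappa_{k+1}=\tanh^{(k)}(u)$. ∎

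On $[-1,1]$, the optimal bounds at orders $4,6,8$ are therefore $2,16,272$. The bounds of Zhang (2025), which need only a moment assumption, have constants $4,46,1114$ at these orders for symmetric laws.

### 4.3 Matrix log-sum-exp

**Corollary 3.** Let $H$ and $K$ be Hermitian matrices, with the spectrum of $K$ in $[\alpha,\beta]$. For all $k\ge1$ and $t\in\mathbb R$,
$$\Big|\frac{d^{k+1}}{dt^{k+1}}\log\operatorname{tr}e^{H+tK}\Big|\le M_k\Big(\frac{\beta-\alpha}2\Big)^{k+1},$$
and the constant is optimal.

*Proof.* Stahl's theorem (Stahl, 2013; see also Eremenko, 2015) states that $\operatorname{tr}e^{H+tK}=\int e^{ts}\,d\mu(s)$ for a positive measure $\mu$ supported on the convex hull of the spectrum of $K$. The derivative is thus a cumulant of the probability law proportional to $e^{ts}d\mu(s)$, and Corollary 2 applies. Diagonal $2\times2$ matrices give equality. ∎

## Conclusion

The Lipschitz constant $1/2$ of softmax is the first of a sequence of exact constants, one for each derivative. All are determined by the two-class case, so none depends on the number of classes. For non-Euclidean input norms and distinct directions of differentiation, we have treated only the second-order case in Theorem 2(b). The other such constants are not determined here.

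## A Appendix

### A.1 Softmax on a complex strip

Let $S=\{z\in\mathbb C:|\operatorname{Im}z|\le\pi/2\}$. We use two classical ideas. Formula (4) below is a signed version, on the strip, of the representation of typically real functions by Robertson (1935). Composing a harmonic majorant with a holomorphic map, as in Lemma 3, is the subordination method of Littlewood (1925).

**Lemma 2 (Cauchy formulas).** Let $G$ be holomorphic near $S$, bounded on $S$ and real on $\mathbb R$. For $a\in\mathbb R$ and $k\ge1$,
$$G(-a)=\frac1\pi\int_{\mathbb R}\operatorname{sech}(u-a)\,\operatorname{Re}G(-u+i\pi/2)\,du, \tag{3}$$
$$G^{(k)}(0)=\frac1\pi\int_{\mathbb R}\tanh^{(k)}(u)\,\operatorname{Im}G(-u+i\pi/2)\,du. \tag{4}$$

*Proof.* For real $t$, integrate $G(z)/\sinh(z-t)$ and $G(z)/\sinh^2(z-t)$ around $S$. Both decay exponentially. Their only pole in $S$ is at $t$, with residues $G(t)$ and $G'(t)$. Since $\sinh(c\pm i\pi/2)=\pm i\cosh c$ and $G(\bar z)=\overline{G(z)}$, we obtain
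$$G(t)=\frac1\pi\int\frac{\operatorname{Re}G(c+i\pi/2)}{\cosh(t-c)}\,dc,\qquad G'(t)=\frac1\pi\int\frac{\operatorname{Im}G(c+i\pi/2)}{\cosh^2(t-c)}\,dc.$$
Differentiate the second identity $k-1$ times, and substitute $c=-u$ in both. ∎

Fix $x,h\in\mathbb R^n$ with $\rho=\|h\|_\infty<1$, and a nonempty proper subset $I\subset\{1,\dots,n\}$. Put
$$A(z)=\sum_{i\in I}e^{x_i+zh_i},\qquad B(z)=\sum_{i\notin I}e^{x_i+zh_i}.$$
For $z\in S$, every summand lies in the sector $|\arg|\le\rho\pi/2$. Hence $A(z)$ and $B(z)$ are nonzero and lie in that sector. Using principal logarithms, define
$$g=\tfrac12(\log A-\log B),\qquad F=\tanh g=\frac{A-B}{A+B},\qquad v(u)=\frac1\pi\operatorname{Im}F(-u+i\pi/2). \tag{5}$$
We have $|\operatorname{Im}g|\le\rho\pi/2$ on $S$. So $F$, $\operatorname{sech}g$ and $1/(1+\cosh g)$ satisfy the hypotheses of Lemma 2. In particular,
$$F^{(k)}(0)=\int_{\mathbb R}\tanh^{(k)}(u)\,v(u)\,du. \tag{6}$$
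Replacing $h$ by $-h$, with $I$ fixed, replaces $F(z)$ by $F(-z)$ and leaves $|F^{(k)}(0)|$ unchanged.

**Lemma 3 (Negative density reduces weighted mass).** After replacing $h$ by $-h$ if necessary, there is $\delta\in[0,\pi/4]$ such that

(a) $\ v(u)\ge-\frac1\pi\tan\delta$ for all $u\in\mathbb R$;

(b) $\ \int_{\mathbb R}\operatorname{sech}(u-a)\,|v(u)|\,du\le1-\frac14\tan\delta$ for all $a\in\mathbb R$.

*Proof.* **Choice of $\delta$.** With $w_i=e^{x_i+ch_i}$, we have
$$\frac d{dc}\arg A(c+i\pi/2)=\frac{\sum_{i,j\in I}w_iw_j(h_i-h_j)\sin\frac{\pi(h_i-h_j)}2}{2\,|A(c+i\pi/2)|^2}\ge0,$$
because $|h_i-h_j|<2$. The same holds for $B$. Over any interval of values of $c$, each of the two arguments therefore increases by an amount in $[0,\pi]$. Consequently $\eta(c)=\operatorname{Im}g(c+i\pi/2)$ satisfies
$$\sup\eta-\inf\eta\le\pi/2 .$$
Changing the sign of $h$ replaces $\eta(c)$ by $-\eta(-c)$, so we may assume $\sup\eta+\inf\eta\ge0$. Then $\inf\eta\ge-\pi/4$. Put $\delta=\max(0,-\inf\eta)$. Since also $\eta<\pi/2$, we get
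$$-\delta\le\eta\le\pi/2-\delta,\qquad\text{and hence}\qquad|\eta|\le\pi/2-\delta. \tag{7}$$

**(a)** Write $\zeta=\xi+i\eta$ for a value of $g$ on the upper boundary of $S$. Then
$$\operatorname{Im}\tanh\zeta=\frac{\sin\eta\cos\eta}{\sinh^2\xi+\cos^2\eta}.$$
This is nonnegative for $\eta\ge0$, and at least $\tan\eta\ge-\tan\delta$ for $\eta<0$.

**(b)** Now write $C=\cosh\xi$, $c=\cos\eta>0$ and $s=|\sin\eta|$. Direct calculation gives
$$\operatorname{Re}\operatorname{sech}\zeta-|\operatorname{Im}\tanh\zeta|=\frac{Cc-sc}{C^2-s^2}=\frac c{C+s},\qquad
\operatorname{Re}\frac1{1+\cosh\zeta}=\frac{1+Cc}{(C+c)^2}\le\frac1{C+c}.$$
The last inequality is $(C-1)(1-c)\ge0$. We claim that
$$\tan\delta\le\frac{2c\,(C+c)}{C+s}.$$
If $c\ge s$, the right side is at least $2c\ge\sqrt2$, while $\tan\delta\le1$. If $c<s$, then $\tan\delta\le c/s$ by (7), and $2s\ge1$. The claim then follows from
$$2s(C+c)-(C+s)\ge s-1+2sc\ge s+c-1\ge0.$$

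Combining these estimates gives $|\operatorname{Im}\tanh\zeta|\le\operatorname{Re}\Psi(\zeta)$, where
$$\Psi(\zeta)=\frac1{\cosh\zeta}-\frac{\tan\delta}{2(1+\cosh\zeta)}.$$
By (3) for $G=\Psi\circ g$, the integral in (b) is at most $\Psi(g(-a))$. For real $\zeta$, the value $\Psi(\zeta)$ decreases as $\cosh\zeta$ increases. Hence $\Psi(g(-a))\le\Psi(0)=1-\frac14\tan\delta$. ∎

### A.2 Envelopes for the derivatives of tanh

**Lemma 4.**

(a) If $k$ is odd, then $M_k=|\tanh^{(k)}(0)|$ and $|\tanh^{(k)}(u)|\le M_k\operatorname{sech}u$ for all $u$.

(b) If $k\ge4$ is even and $\varphi=\pm\tanh^{(k)}/M_k$, with either sign, then there is $a\in\mathbb R$ such that
$$\varphi(u)\le\operatorname{sech}(u-a)\ \text{ for all }u,\qquad E:=\int_{\mathbb R}\big(-\varphi(u)-\operatorname{sech}(u-a)\big)_+\,du\le\frac\pi4 .$$

*Proof.* By (2) and Rolle's theorem, $P_k$ has degree $k-1$ and has $k-1$ simple zeros in $(-1,1)$, symmetric about $0$. Moreover, the $j$-th largest zero increases with $k$. Denote the positive zeros by $t_1<\dots<t_m$.

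Define $\theta\in(-\pi/2,\pi/2)$ by $\sin\theta=\tanh u$, so that $\cos\theta=\operatorname{sech}u$. The function $w=\tanh u-i\operatorname{sech}u=-ie^{i\theta}$ satisfies $dw/du=(1-w^2)/2$. By (2), its $k$-th derivative is $2^{-k}(1-w^2)P_k(w)$. Since $1-w^2=2e^{i\theta}\cos\theta$, taking real parts gives
$$\tanh^{(k)}(u)=2^{1-k}\cos\theta\;\operatorname{Re}\big[e^{i\theta}P_k(-ie^{i\theta})\big]. \tag{8}$$

**(a)** Here $P_k(t)=b\prod_j(t_j^2-t^2)$ for a real $b$. The bracket in (8) is $be^{i\theta}\prod_j(t_j^2+e^{2i\theta})$. Its modulus is largest at $\theta=0$, where it is real. Thus $|\tanh^{(k)}(u)|\le|\tanh^{(k)}(0)|\operatorname{sech}u$.

**(b)** Here $k=2m+2$ and $P_k(t)=bt\prod_j(t_j^2-t^2)$. Since $\varphi$ is odd, changing its sign amounts to replacing $u$ and $a$ by $-u$ and $-a$. So it suffices to treat one sign.

*Step 1: reduction to the outer lobes.* Put
$$Q(t)=t\sqrt{1-t^2}\prod_{j=1}^m(t_j^2-t^2),\qquad f(t)=\sqrt{1-t^2}\,Q(t),$$
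so that $\tanh^{(k)}(u)=bf(\tanh u)$. Let $\tau$ maximize $f$ on $(0,t_1)$. Set $a=\operatorname{artanh}\tau$ and $\psi(t)=(1-\tau t)Q(t)$. For $t=\tanh u$,
$$f(t)\cosh(u-a)=\psi(t)/\sqrt{1-\tau^2}. \tag{9}$$
We will show that $\psi\le\psi(\tau)$ on $[-1,1]$. By (9), this gives $f(\tanh u)\le f(\tau)\operatorname{sech}(u-a)$. As $f$ is odd, it follows that $M_k=|b|f(\tau)$, and the first assertion holds for $\varphi(u)=f(\tanh u)/f(\tau)$.

On $(0,t_1)$, the function $\psi$ is a product of positive log-concave functions, and (9) shows that $\psi'(\tau)=0$. Hence $\psi\le\psi(\tau)$ there. On $[-t_1,0]$ we have $\psi\le0$. It remains to prove
$$(1+\tau y)\,|Q(y)|\le\psi(\tau)\qquad\text{for } t_1\le y\le1. \tag{10}$$

*Step 2: amplitude and phase.* By (8), $Q(\sin\theta)=2^{1-k}\operatorname{Im}\big[e^{2i\theta}\prod_j(t_j^2+e^{2i\theta})\big]$. In polar form,
$$Q(\sin\theta)=N\,R(\sin\theta)\sin\Phi(\theta),$$
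where $N>0$ is a constant and
$$R(y)=\prod_j\sqrt{1-r_jy^2},\qquad r_j=\frac{4t_j^2}{(1+t_j^2)^2},\qquad\Phi(\theta)=(m+2)\theta+\sum_j\arctan\Big(\frac{1-t_j^2}{1+t_j^2}\tan\theta\Big).$$
The phase $\Phi$ is increasing, and $\Phi(\arcsin t_1)=\pi$ because $t_1$ is the first positive zero of $Q$.

Define $\theta_*$ by $\Phi(\theta_*)=\pi/2$, and put $s=\sin\theta_*\in(0,t_1)$. Since $\Phi(\theta)\ge(m+2)\theta$ for $\theta\ge0$, we have $\theta_*\le\pi/(k+2)$. For $t>s$ we have $f(t)\le N\sqrt{1-t^2}\,R(t)<f(s)$, so $\tau\le s$. Finally, $\Phi$ is a concave function of $\tan\theta\ge0$ that vanishes at $0$, so $\tan(\arcsin t_1)\ge2\tan\theta_*$. In summary,
$$\tau\le s\le\sin\frac\pi{k+2}\le\frac12,\qquad t_1\ge\frac{2s}{\sqrt{1+3s^2}}. \tag{11}$$

*Step 3: proof of (10).* This inequality is unaffected by multiplying $Q$ by a positive constant.

**Case (i): $k=4$.** Take $Q(t)=t\sqrt{1-t^2}\,(2-3t^2)$. For $y^2\in[2/3,1]$,
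$$Q(y)^2\le(1-y^2)(3y^2-2)^2\le4/81.$$
So the left side of (10) is at most $1/3$. On the other hand, $\psi(\tau)\ge\psi(1/2)\ge15\sqrt3/64>1/3$.

**Case (ii): $k=6$.** Take $Q(t)=t\sqrt{1-t^2}\,\big(5(3t^2-2)^2-3\big)$. On $[t_1,1]$ the last factor lies in $[-3,2]$, so the left side of (10) is at most $9/4$. On the other hand, $\psi(\tau)\ge\psi(1/3)\ge\frac56\cdot\frac{\sqrt8}9\cdot\frac{98}9>9/4$.

**Case (iii): $k\ge8$.** From (2),
$$P_8(t)=128\,t\,(62-378t^2+630t^4-315t^6).$$
The last factor has signs $+,-,+,-$ at $t^2=0.26,\ 0.75,\ 0.9,\ 1$. The three largest zeros increase with $k$, so for every $k\ge8$ their squares exceed $0.26$, $0.75$ and $0.9$, respectively. As $r_j$ increases with $t_j$,
$$\sum_jr_j>0.655+0.979+0.997>2.63.$$
By (11), $s<0.31$ and $t_1\ge1.762\,s$. For $y\in[t_1,1]$ we therefore have
$$\log\frac{R(s)}{R(y)}\ge\frac12\sum_jr_j\,(y^2-s^2)\ge\frac{2.63\cdot0.762}2\,s(y+s)\ge sy+s^2 .$$
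Also,
$$sy-\log(1+sy)\ge\frac{(sy)^2}{2(1+sy)}\ge\frac{3.1\,s^4}{2.62}\ge s^4\ge-\log(1-s^2)-s^2 .$$
These two lines give $(1+sy)R(y)\le(1-s^2)R(s)$. Using $\tau\le s$ and $Q(s)=NR(s)$, we conclude that
$$(1+\tau y)|Q(y)|\le N(1+sy)R(y)\le N(1-s^2)R(s)\le\psi(s)\le\psi(\tau).$$

*Step 4: the integral $E$.* By oddness and the envelope just proved, $-\varphi(u)\le\operatorname{sech}(u+a)$. Since $a>0$, the integrand of $E$ vanishes for $u\ge0$. For $k\ge6$, (11) gives
$$E\le\int_{-\infty}^0\big(\operatorname{sech}(u+a)-\operatorname{sech}(u-a)\big)\,du=\int_{-a}^a\operatorname{sech}u\,du=2\arcsin\tau\le\frac{2\pi}{k+2}\le\frac\pi4 .$$

For $k=4$ we use $E\le\int_0^\infty\varphi_+$. On the positive half-line, $\varphi=\tanh^{(4)}/M_4$ is positive exactly when $t^2<2/3$, where $t=\tanh u$. Over that interval, $\tanh'''(u)=(1-t^2)(6t^2-2)$ rises from $-2$ to $2/3$. Evaluating (2) at $t=1/2$ gives $M_4\ge15/4$. Hence $E\le\frac83\cdot\frac4{15}=\frac{32}{45}<\frac\pi4$. ∎

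### A.3 A second-order estimate

Let $h\in[-1,1]^n$, and let $I$ be a nonempty proper set of indices. Draw an index $i$ from $\sigma_1(x)$. Let $\mu_1,\mu_2$ and $V_1,V_2$ be the conditional means and variances of $h_i$ given $i\in I$ and given $i\notin I$. Put
$$d_h=\tfrac12|\mu_1-\mu_2|,\qquad V_h=\max(V_1,V_2).$$

**Lemma 5.** For all $t\in[0,1]$, we have $(1-t^2)\big(2t\,d_h^2+\tfrac12V_h\big)\le M_2$.

*Proof.* Put $b=\max(d_h,1/2)\le1$. Both means have modulus at least $2b-1$, and $V_j\le1-\mu_j^2$. Thus $V_h\le4b(1-b)$, and the left side is at most
$$2(1-t^2)\big(b-(1-t)b^2\big).$$
If $t\ge1/2$, this expression increases in $b\le1$, so it is at most $2t(1-t^2)\le M_2$. If $t<1/2$, its maximum over all real $b$ is $(1+t)/2<3/4<M_2$. ∎

### A.4 Proof of Theorem 1

**(a)** We have $\sigma_\lambda(x)=\sigma_1(\lambda x)$, and adding a multiple of $\mathbf 1$ to the argument does not change softmax. By homogeneity and continuity in $h$, it suffices to show that $d=D^k\sigma_1(x)[h]^k$ satisfies $\|d\|_1\le M_k$ whenever $\|h\|_\infty<1$.

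Assume $d\ne0$. Its entries sum to zero, so $I=\{i:d_i>0\}$ is nonempty and proper. For real $t$, the function $F$ of (5) is
$$F(t)=\sum_{i\in I}\sigma_1(x+th)_i-\sum_{i\notin I}\sigma_1(x+th)_i .$$
Hence $\|d\|_1=|F^{(k)}(0)|$. Keeping $I$ fixed, choose the sign of $h$ and the number $\delta$ as in Lemma 3.

**Case (i): $k$ odd.** By (6), Lemma 4(a) and Lemma 3(b),
$$|F^{(k)}(0)|\le M_k\int\operatorname{sech}u\,|v(u)|\,du\le M_k .$$

**Case (ii): $k=2$.** In the notation of Appendix A.3, $g'(0)=(\mu_1-\mu_2)/2$ and $g''(0)=(V_1-V_2)/2$. With $t=|\tanh g(0)|$, the chain rule and Lemma 5 give
$$|F''(0)|\le(1-t^2)\big(2t\,d_h^2+\tfrac12V_h\big)\le M_2 .$$

**Case (iii): $k\ge4$ even.** Choose the sign in $\varphi=\pm\tanh^{(k)}/M_k$ so that $|F^{(k)}(0)|=M_k\int\varphi v$. Take $a$ from Lemma 4(b). For every $u$,
$$\varphi(u)v(u)\le\operatorname{sech}(u-a)\,|v(u)|+\frac{\tan\delta}\pi\big(-\varphi(u)-\operatorname{sech}(u-a)\big)_+ .$$
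Where $v\ge0$, this follows from the envelope in Lemma 4(b). Where $v<0$, it follows from $\varphi v=(-\varphi)|v|$ and Lemma 3(a). Integrating, and using Lemmas 3(b) and 4(b), we obtain
$$\int\varphi v\le1-\frac{\tan\delta}4+\frac{\tan\delta}\pi\cdot\frac\pi4=1 .$$

**(b)** Combine (a) with both inequalities in (1).

**(c)** The remainder equals
$$\frac1{(k-1)!}\int_0^1(1-t)^{k-1}D^k\sigma_\lambda\big(x+t(y-x)\big)[y-x]^k\,dt.$$
Apply (b) under the integral. ∎

### A.5 Proof of Proposition 1

By scaling, take $\lambda=1$. Choose $u$ with $|\tanh^{(k)}(u)|=M_k$. Put $h=e_1-e_2$ and $x_K=(u,-u,-K,\dots,-K)$.

For $n=2$, we have $\sigma_1(x_K+th)=\frac12\mathbf 1+\frac12\tanh(u+t)\,h$. For $n>2$, the other coordinates enter $\sigma_1(x_K+th)$ only through $e^{-K}$, and the expression is smooth in $(t,e^{-K})$ near $(0,0)$. In either case,
$$D^k\sigma_1(x_K)[h]^k\longrightarrow\tfrac12\tanh^{(k)}(u)\,h\qquad(K\to\infty). \tag{12}$$
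Since $\omega(h)=1$ and $\|h\|_p=2^{1/p}$, the constants in (a) and (b) are optimal. A smaller constant in (c) would give a smaller constant in (b), by taking $y=x+th$, dividing by $t^k$ and letting $t\downarrow0$. ∎

### A.6 Proof of Theorem 2

Again take $\lambda=1$.

**(a)** Apply Lemma 1 to the form $\langle z,D^k\sigma_1(x)[\cdot,\dots,\cdot]\rangle$, for each $z$ in the unit ball of the dual of $\ell_q$. With Theorem 1(b), this gives $\|D^k\sigma_1(x)\|_{2\to q}\le C_k(2,q)$. Now integrate along the segment from $x$ to $y$. Conversely, any Lipschitz constant of $D^{k-1}\sigma_1$ bounds $\|D^k\sigma_1(x)\|_{2\to q}$, so optimality follows from (12).

**(b)** Fix $i$ and write $\sigma_1(x)_i=\frac12(1+\tanh\gamma(x))$, where
$$\gamma(x)=\tfrac12\Big(x_i-\log\sum_{j\ne i}e^{x_j}\Big).$$
Let $h,z\in[-1,1]^n$, and use the notation of Appendix A.3 with $I=\{i\}$. Then $|D\gamma(x)[h]|=d_h$. Also, $-2D^2\gamma(x)[h,z]$ is the covariance of $h$ and $z$ conditional on the complement of $I$, so its modulus is at most $\sqrt{V_hV_z}$. With $t=|\tanh\gamma(x)|$,
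$$\big|D^2\sigma_1(x)[h,z]_i\big|\le\tfrac12(1-t^2)\Big(2t\,d_hd_z+\tfrac12\sqrt{V_hV_z}\Big)\le\frac{M_2}2 .$$
The last step uses the Cauchy–Schwarz inequality and Lemma 5 for both $h$ and $z$.

By shift invariance and homogeneity, the matrix $L=DJ_1(x)[h]$ satisfies $\|L\|_{\infty\to\infty}\le\frac12M_2\,\omega(h)$ for every $h\in\mathbb R^n$. We finish by interpolation, as Nair (2025) does for the Jacobian itself. Since $L$ is symmetric, its $1\to1$ and $\infty\to\infty$ norms agree. Therefore
$$\|L\|_{q\to q}\le\|L\|_{1\to1}^{1/q}\|L\|_{\infty\to\infty}^{1-1/q}\le\frac{M_2}2\,\omega(h)\le\frac{2^{1-1/p}}{3\sqrt3}\,\|h\|_p .$$
Integration along a segment proves the bound. For $h=e_1-e_2$ and $x=x_K$, (12) with $k=2$ gives $\|Lh\|_q/\|h\|_q\to M_2/2$. As $\|h\|_p=2^{1/p}$, the constant is optimal. ∎
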